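\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ath}{\operatorname{artanh}}
\title{The Sharp Confidence--Precision Frontier for Certifying\\ Partially Identified Product Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider sequential certification of a target governed by a product of centered Bernoulli means and an unobserved gate, as confidence and precision tighten together. Write $L=\log(1/\delta)$. Skiredj, Skiredj and El Fallah Seghrouchni attain the information benchmark $L/D^*$ under three restrictions: the product is exactly zero, the means stay away from the endpoints, and the effective precision $g$ satisfies $\log\log(1/g)=o(L)$. We remove all three and determine the frontier they left open. It depends on the relative feasibility margin $\gamma$ and the gate radius $\rho$, and does not involve $g$. One globally honest auditor has expected cost at most
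\[
 (1+o(1))\max\bigl\{L,\ (1-2\rho)^2[L+\log\log(e/\gamma)]\bigr\}/D^*,
\]
uniformly over all strictly feasible parameters and all small $g$. A worst-case lower bound matches this at every margin level. Uniform efficiency is therefore possible exactly when $\limsup\log\log(e/\gamma)/L\le4\rho(1-\rho)/(1-2\rho)^2$. At interior points with zero product, the same auditor also attains the optimal second-order cost. The correction has order at most $\sqrt L$ and an explicit Gaussian formula, valid however fast $g$ vanishes.
\end{abstract}

\section{Introduction}
A certificate for a simulated conclusion is paid for in reference observations, and its price rises with the accuracy and confidence requested. \citet{source} analyze this price when the target is driven by a product of $r$ centered Bernoulli means. Every factor can be sampled at a known cost. A terminal gate is never observed, so an interval of targets remains compatible with the data. For a fixed parameter and accuracy, they show that the optimal expected cost at risk $\delta$ is $(1+o(1))L/D^*$, where $L=\log(1/\delta)$ and $D^*$ is the value of an information game.

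Their main result, Theorem~10.4, lets the effective precision $g$ vanish as $L$ grows. It retains the benchmark when the product is exactly zero, the means lie in a compact interior cube, and
\begin{equation}\label{eq:old}
 \log\{e+\log(1/g)\}=o(L).
\end{equation}
They list a sharp joint-limit frontier as an open problem. Condition \eqref{eq:old} looks natural. For $r\ge2$, the information $D^*$ ranges over about $\log(1/g)$ dyadic scales as the other factors vary, and a union bound over those scales costs $\log\log(1/g)$.

That union bound can be avoided. Each alternative parameter has its own local scale, and it is hard to distinguish from a zero-product parameter only when the two scales are comparable. The test of that alternative can spend its risk at this one scale. The situation changes near the feasibility boundary, where the identified interval almost exhausts the permitted error. A single boundary point is then a competitor at infinitely many scales, and an iterated logarithm of the margin must be paid.

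We obtain three conclusions from one auditor. First, it attains the benchmark at zero product with no relation between $g$ and $\delta$ and no interior restriction. Second, it attains the optimal worst-case constant over all parameters with any prescribed margin, without knowing that margin (Theorem~\ref{thm:main}). This yields a necessary and sufficient condition for joint efficiency (Corollary~\ref{cor:frontier}). Third, on the parameter sets of the earlier theorem, it attains the exact second-order cost uniformly in $g$ (Theorem~\ref{thm:second}).

\paragraph{Guide to the paper.}
Section~\ref{sec:model} fixes the model and benchmark. Section~\ref{sec:scale} introduces the local scale, and Section~\ref{sec:region} builds a confidence region from it. Section~\ref{sec:policy} gives the sampling policy. Sections~\ref{sec:frontier} and~\ref{sec:second} contain the two theorems. Two uniform divergence estimates are proved in Appendix~\ref{app}.

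\paragraph{Nearest earlier work.}
The model, the game $D^*$, the inverse-KL allocation, the doubling pilot and the impossibility of stopping on the feasibility boundary are taken from \citet{source}. Allocation games originate with \citet{chernoff}; see \citet{gk} and, for several correct answers, \citet{dk}. \citet{poiani} treat infinitely many answers, and \citet{ds} treat general dominated models with countably many answers. These optimality results hold the instance and the accuracy fixed. Sequential designs for products of means include \citet{zheng} and \citet{benkamra}.

Mixing likelihood ratios over scales is classical \citep{robbins,howard}. Letting the test depend on the value being tested is an idea used by \citet{wsr}. Our lower bound near the boundary follows the disjoint-time-window argument associated with \citet{farrell}. The task there resembles relative-error estimation, for which the upper bound of \citet{mnih} contains an iterated logarithm. Square-root corrections given by Gaussian extrema are known for tests of finitely many fixed hypotheses without sampling control \citep{dtv,liusong}. What is new here is the local scale of the product, the exact frontier, and a second-order expansion that is uniform in precision and holds against every adaptive allocation and answer.

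\section{Experiment, feasibility margin, and benchmark}\label{sec:model}
\subsection{Observable model}
Ticket $j\in\{1,\dots,r\}$ costs $c_j>0$ and returns an independent sign with mean $x_j\in[-1,1]$. Thus $x_j=2\theta_j-1$ for a Bernoulli mean $\theta_j$. Put $P(x)=\prod_jx_j$. For a known $\rho\in[0,1/2)$, the target is $F=\vartheta P(x)+\vartheta'$, where $\vartheta\in[\rho,1-\rho]$ and $|\vartheta'|\le\rho$ describe the gate and do not affect the data. The compatible targets fill $[F_-(P),F_+(P)]$, where
\[
 F_\pm(t)=t/2\pm\{\rho+(1/2-\rho)|t|\}
\]
are nondecreasing and $1$-Lipschitz.

An auditor chooses tickets adaptively, possibly with randomization, stops at a time $\tau$, and returns $\widehat F$. With $N_j$ queries to ticket $j$, its cost is $C_\tau=\sum_jc_jN_j$, taken to be infinite if $\tau=\infty$. It is \emph{honest} if $\Pp_x(\tau<\infty,|\widehat F-F|>\varepsilon)\le\delta$ for every $x$ and every gate. For $\varepsilon>\rho$ define
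\[
 g=\frac{\varepsilon-\rho}{1-\rho},\qquad
 G=\frac{\varepsilon-\rho}{1/2-\rho}\ge2g,\qquad
 \gamma(x)=1-\frac{|P(x)|}{G}.
\]
The identified interval is shorter than $2\varepsilon$ exactly when the \emph{margin} $\gamma(x)$ is positive. We then call $x$ \emph{strict}. \emph{Cancellation} means $P(x)=0$, or equivalently $\gamma(x)=1$.

The parameters at which an answer $a$ can be wrong form the set
\[
 \B(a)=\{y\in[-1,1]^r:F_-(P(y))<a-\varepsilon\ \text{ or }\ F_+(P(y))>a+\varepsilon\}.
\]
It is the preimage under $P$ of two half-lines, and it contains every $y$ with $|P(y)|>G$. If $a=(1-\rho)g\alpha$ and $0\le\alpha'\le\min\{\alpha,1\}$, then
\begin{equation}\label{eq:bad}
 \B(a)\supseteq\{P>g(1+\alpha)\}\cup\{P<-g(1-\alpha')\},
\end{equation}
with equality when $\alpha'=\alpha<1$. Negative answers are symmetric.

\subsection{Information and conventions}
Let $k(p,y)$ be the relative entropy from the sign law with mean $p$ to the one with mean $y$. For cost fractions $w$ in the simplex, and with $0\cdot\infty=0$, set
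\[
 I_w(x,y)=\sum_j\frac{w_j}{c_j}k(x_j,y_j),\qquad
 d(x,w,a)=\inf_{y\in\B(a)}I_w(x,y),\qquad
 D^*(x)=\sup_{w,a}d(x,w,a).
\]
At interior points this is the game of \citet{source}.

Throughout, $r,c,\rho$ are fixed, $0<\delta<1/4$, and $g\le g_0$ for a sufficiently small $g_0=g_0(r,c,\rho)$. The letter $K$ and the symbols $O$ and $\asymp$ involve constants that depend only on $r,c,\rho$. ``Large $L$'' means that $L$ exceeds such a constant. We write
\[
 L=\log(1/\delta),\qquad h=\log L,\qquad \eta=L^{-1/25},\qquad \ell(\gamma)=\log\log(e/\gamma).
\]
An event is \emph{negligible} if its probability is at most $KL^{-6}$. The norm $\|\cdot\|$ is the maximum norm, and $\dist(p,y)=\max_j|\arcsin p_j-\arcsin y_j|\ge\|p-y\|$. For scalars with $u=\dist(p,y)$ we use
\begin{gather}
 k(p,y)=\int_p^y\frac{t-p}{1-t^2}\,dt,\qquad k(p,-y)=k(-p,y)=k(p,y)+2p\ath y,\label{eq:k1}\\
 \max\Bigl\{\frac{(p-y)^2}2,\frac{u^2}4\Bigr\}\le k(p,y)\le\frac{(p-y)^2}{1-y^2},\qquad
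 |p-y|\le u\sqrt{1-y^2}+\frac{u^2}2.\label{eq:k2}
\end{gather}
The bounds on $k$ are the Pinsker, Bhattacharyya and $\chi^2$ bounds, the Bhattacharyya affinity being $\cos(u/2)$. The last inequality is Taylor's formula for the sine.

Realize the tickets as independent infinite streams with partial sums $S_j(n)$, and let $\widehat x_j=S_j(N_j)/N_j$. Apply Ville's inequality to the likelihood ratios of the means at distance $u$ from $x_j$. This gives
\begin{equation}\label{eq:max}
 \Pp_x\{\dist(S_j(n)/n,x_j)\ge u\text{ for some }n\ge n_0\}\le2e^{-n_0u^2/4}.
\end{equation}
Let $\mathcal L(y)=\prod_j\mathcal L_j(y_j)$ be the likelihood of the current data. When $x$ is the true parameter, put
\[
 \Lambda(y)=\log\frac{\mathcal L(x)}{\mathcal L(y)},\qquad
 Z(y)=\log\frac{\mathcal L(\widehat x)}{\mathcal L(y)}=\sum_jN_jk(\widehat x_j,y_j)\ge\Lambda(y).
\]
Honesty at the two extreme gates gives $\Pp_y\{\tau<\infty,\ y\in\B(\widehat F)\}\le2\delta$. By change of measure, every honest auditor and every fixed interior $y$ satisfy
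\begin{equation}\label{eq:change}
 \Pp_x\{\tau<\infty,\ y\in\B(\widehat F),\ \Lambda_\tau(y)<L-h^2\}\le2e^{-h^2}.
\end{equation}

\section{The local scale of the product}\label{sec:scale}
Write $m_j=|x_j|$ and $m_*=\min_jm_j$. Define the \emph{local scale} $s(x)>0$ by
\[
 \omega_x(s(x))=G,\qquad \omega_x(t)=t\max_i\prod_{j\ne i}(m_j+t).
\]
The ratio $\omega_x(t)/t$ is nondecreasing and $\omega_x(t)\ge t^r$. Hence $s(x)$ is well defined and at most $G^{1/r}$. When $x$ is understood, we write $s=s(x)$, $\gamma=\gamma(x)$, and, for strict $x$,
\[
 \sigma=\gamma s,\qquad H=L+\ell(\gamma).
\]
For example, with two tickets $s=\sqrt G$ at $x=(0,0)$, whereas $s\sim5G/3$ at $x=(0,3/5)$. Although these scales are far apart, part (a) below shows that $s$ varies slowly when distance is measured in units of $s$.

\begin{lemma}[Scale comparison]\label{lem:scale}
For $x,y\in[-1,1]^r$ the following hold.
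\begin{enumerate}
\item[(a)] If $s(y)\ge s(x)$, then $s(y)/s(x)\le\{1+\|y-x\|/s(y)\}^r$.
\item[(b)] If $\|y-x\|\le s$, then $|P(y)-P(x)|\le rG\|y-x\|/s$.
\item[(c)] If $x$ is strict, then $m_*\le2^{r-1}s$. If also $\gamma\le1/2$, then $m_*\ge s/2$.
\item[(d)] If $x$ is strict, then $\|y-x\|\ge\sigma/K$ for all $y\in\B(P(x)/2)$, and $D^*(x)\asymp\sigma^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $t=s(y)$ in $Gt/s(x)\le\omega_x(t)\le(1+\|y-x\|/t)^r\omega_y(t)$. For (b), telescoping gives $|P(y)-P(x)|\le r\omega_x(\|y-x\|)$, and $\omega_x(t)\le Gt/s$ for $t\le s$.

The first assertion in (c) follows from $\omega_x(m_*)\le2^{r-1}|P(x)|\le2^{r-1}G$. When $\gamma\le1/2$ we have $\omega_x(t)\ge t|P(x)|/m_*\ge tG/(2m_*)$. Taking $t=s$ gives the second assertion.

The identified interval at $x$ has midpoint $P(x)/2$ and half-length $\varepsilon-(1/2-\rho)\gamma G$. Thus $y\in\B(P(x)/2)$ requires $|P(y)-P(x)|>(1/2-\rho)\gamma G$. Part (b) gives the distance bound in (d). Uniform weights and \eqref{eq:k2} then give $D^*\ge\sigma^2/K$.

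For the reverse bound put $t=4^r\sigma$, which is at most $1/4$ for small $g_0$. We have $\omega_x(t)\ge2^r\gamma G$. This follows from $t\ge s$ if $\gamma>1/2$, and from the two estimates used for (c) otherwise. Obtain $y$ by adding $t$ to each magnitude that is at most $1/2$, which includes the smallest one. Then $|y_j|\ge(m_j+t)/2$ for all $j$, so
\[
 |P(y)|\ge|P(x)|+2^{1-r}\omega_x(t)>G.
\]
This $y$ lies in every $\B(a)$ and satisfies $k(x_j,y_j)\le K\sigma^2$ for all $j$.
\end{proof}

We next recall the allocation of \citet[Theorem~4.1]{source}. Suppose $|P(x)|<g$. For $m_j<1$, let $v_j(D)>m_j$ solve $k(m_j,v_j)=c_jD$. For $m_j=1$, set $v_j=1$ and $\phi_j=\infty$. Define $D_0(x)$ and $w^0(x)$ by
\begin{equation}\label{eq:root}
 \prod_jv_j(D_0)=g,\qquad \phi_j=\frac{v_j(v_j-m_j)}{1-v_j^2},\qquad w_j^0=\frac{c_j/\phi_j}{\sum_ic_i/\phi_i},
\end{equation}
where $v_j=v_j(D_0)$. Their saddle argument extends as follows.

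\begin{lemma}[Information near cancellation]\label{lem:zero}
If $|P(x)|<g$, then $D_0\le d(x,w^0,0)\le D^*\le D_0+Ksm_*$. In particular, $D^*=D_0$ at cancellation.
\end{lemma}
\begin{proof}
Let $|P(y)|>g$. For $m_j<1$, convexity gives
\[
 k(x_j,y_j)\ge k(m_j,|y_j|)\ge c_jD_0+\phi_j(|y_j|/v_j-1)\ge c_jD_0+\phi_j\log(|y_j|/v_j).
\]
These logarithms have a nonnegative sum, and $w_j^0\phi_j/c_j$ is the same for all such $j$. Hence $I_{w^0}(x,y)\ge D_0$.

For the upper bound, take the point with magnitudes $v_j$ and the signs of $x$. Take also its reflection in a coordinate $i$ with $m_i=m_*$. After an arbitrarily small increase of $v_i$, every answer is bad for one of these two points, by \eqref{eq:bad}. Reflection adds $2m_*\ath v_i$ to one divergence. Finally, $v_i\le m_*+\sqrt{2c_iD^*}\le Ks\le1/2$ by Lemma~\ref{lem:scale}.
\end{proof}

Near the feasibility boundary we use variance allocation instead. For $P(x)\ne0$ put
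\begin{equation}\label{eq:neyman}
 A_j=\frac{\sqrt{c_j(1-x_j^2)}}{m_j},\qquad A=\sum_jA_j,\qquad w_j^\partial=\frac{A_j}A,\qquad D_\partial=\frac{\gamma^2}{2A^2}.
\end{equation}
If $A=0$, let $w^\partial$ be uniform. Lemma~\ref{lem:boundary} shows that for small margins these weights supply information about $D_\partial$ against the boundary, while $D^*\approx(1-2\rho)^2D_\partial$. The gap between the two rates produces the constant in the frontier.

\section{A confidence region with parameter-dependent scales}\label{sec:region}
For $y\in[-1,1]^r$ and $t>0$ define
\[
 M(y,t)=\prod_j\int_{-\pi/2}^{\pi/2}\frac{\mathcal L_j(\sin\varphi)}{\mathcal L_j(y_j)}\,
 \frac{t\,d\varphi}{2(t+|\varphi-\arcsin y_j|)^2},
\]
with value $\infty$ if $\mathcal L(y)=0$. Let $(\pi_i)_{i\ge0}$ be the probability weights proportional to $1/\{(i+2)\log^2(i+2)\}$, and put
\begin{equation}\label{eq:mixture}
 \mathcal M(y)=\frac12\sum_{i\ge0}\pi_iM\bigl(y,e^{-i}s(y)\bigr)+\frac12M\bigl(y,\gamma(y)s(y)\bigr).
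\end{equation}
The last term is omitted when $\gamma(y)\le0$. We call $y$ \emph{excluded} when $\mathcal M(y)\ge1/\delta$.

\begin{proposition}[Coverage and exclusion]\label{prop:region}
Under any adaptive sampling rule, the probability that the true parameter is ever excluded is at most $\delta$. Moreover, let $x$ be strict and $R\ge H+2$. Suppose the current data satisfy $\|\widehat x-x\|\le\sigma$ and $1\le\sigma^2N_j\le R$ for all $j$. Then $y$ is excluded if either of the following holds:
\begin{enumerate}
\item[(i)] $Z(y)\ge H+K\log R$;
\item[(ii)] $Z(y)\ge L+K\log R$ and $|P(y)-P(x)|\le(1-1/R)\gamma G$.
\end{enumerate}
\end{proposition}
\begin{proof}
Under $\Pp_y$, the process $\mathcal M(y)$ mixes likelihood ratios against a fixed measure of mass at most one. It is a nonnegative supermartingale, and Ville's inequality gives coverage.

For exclusion, assume $Z=Z(y)<\infty$. Consider ticket $j$, and suppose by symmetry that $\widehat x_j\ge0$. Restrict its integral to $\varphi=\arcsin\widehat x_j-u$ with $1/2\le u\sqrt{N_j}\le1$. There $\cos\varphi\ge u/2$, so \eqref{eq:k2} gives
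\[
 N_jk(\widehat x_j,\sin\varphi)\le4,\qquad \sqrt{N_j}\,|\varphi-\arcsin y_j|\le1+2\sqrt Z.
\]
The integral is therefore at least
\[
 e^{N_jk(\widehat x_j,y_j)-4}\,\frac{t\sqrt{N_j}}{4(t\sqrt{N_j}+1+2\sqrt Z)^2}.
\]
Multiplying over tickets yields
\begin{equation}\label{eq:laplace}
 \log M(y,t)\ge Z-K\log(2+Z)-\sum_j\bigl|\log(t\sqrt{N_j})\bigr|.
\end{equation}

Next, $\|y-x\|\le\sigma(1+\sqrt{2Z})$ and $\sigma\le s$. Lemma~\ref{lem:scale}(a), applied in the appropriate order, gives $|\log(s(y)/s)|\le K\log(2+Z)$.

In case (i), keep the term $i=\lceil\log(1/\gamma)\rceil$ of \eqref{eq:mixture}. Its weight satisfies $\log(1/\pi_i)\le\ell(\gamma)+K\log R$. In case (ii), keep the last term, noting that $\gamma/R\le\gamma(y)\le2\gamma$. In both cases the sum in \eqref{eq:laplace} is at most $K\log(R+Z)$. Thus
\[
 \log\mathcal M(y)-L\ge Z-T-K\log(R+Z),
\]
with $T=H$ in case (i) and $T=L$ in case (ii). Since $T\le R$, the right side is nonnegative once $Z-T$ exceeds a sufficiently large constant times $\log R$.
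\end{proof}

The exclusion thresholds involve the rescaled counts $\sigma^2N_j$ and never the counts themselves. This is where the dependence on $g$ disappears.

\section{Learning the design}\label{sec:policy}
\paragraph{The auditor.}
Every observation is charged and enters \eqref{eq:mixture}. After each batch below, the auditor checks whether there is an answer $a$ for which all of $\B(a)$ is excluded. If so, it returns such an answer.
\begin{enumerate}
\item \emph{Scale search.} Bring all counts to $n=1,2,4,\dots$ until $n\,s(\widehat x)^2\ge L^{1/3}$. Call the last empirical vector $\widetilde x$.
\item \emph{Refinement.} In one batch, raise each $N_j$, if it is smaller, to $\lceil L^{3/4}/(|\widetilde x_j|+s(\widetilde x))^2\rceil$. Call the new empirical vector $p$.
\item \emph{Design.} Use the first rule that applies.
\begin{enumerate}
\item[(a)] If $|P(p)|<g$ and $\min_j|p_j|\le\eta s(p)$, take $w=w^0(p)$.
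\item[(b)] If $\gamma(p)\le\eta^2$, take $w=(1-\eta)w^\partial(p)+\eta\mathbf 1/r$.
\item[(c)] Otherwise take $w$ such that $d(p,w,a)\ge(1-\eta)D^*(p)$ for some $a$.
\end{enumerate}
\item \emph{Main sampling.} At stage $t=1,2,\dots$, raise each $N_j$, if it is smaller, to $\lceil t\max\{w_j/c_j,L^{-2/3}\}\rceil$.
\end{enumerate}
Proposition~\ref{prop:region} makes this auditor honest. Its decisions are functions of finitely many signs, so no measurability issue arises. In the analysis we let the sampling rule continue after a return.

\begin{lemma}[Pilot accuracy]\label{lem:pilot}
For large $L$, outside a negligible event, the data at the end of Step~2 satisfy
\[
 \dist(p,x)\le\eta^4s,\qquad |p_j-x_j|\le L^{-1/3}(m_j+s),\qquad
 N_j\le K\max\Bigl\{\frac{L^{1/3}}{s^2},\frac{L^{3/4}}{(m_j+s)^2}\Bigr\}.
\]
\end{lemma}
\begin{proof}
At count $n$ put $z=L^{1/6}/(s\sqrt n)$, so that Step~1 ends when $s(\widehat x)\ge zs$. If this happens with $z\ge2$, Lemma~\ref{lem:scale}(a) forces
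\[
 \|\widehat x-x\|\ge(z^{1/r}-1)L^{1/6}/\sqrt n.
\]
By \eqref{eq:max}, this has probability at most $2r\exp\{-L^{1/3}(z^{1/r}-1)^2/4\}$. The values of $z$ form a geometric progression. The sum over all rounds with $z\ge2$ is therefore at most $K\exp(-L^{1/3}/K)$, however many such rounds there are.

Since $L^{1/3}\eta^8=L^{1/75}$, inequality \eqref{eq:max} also gives $\dist(\widehat x,x)\le\eta^4s$ at all counts beyond $L^{1/3}/(4s^2)$, outside a negligible event. At those counts $s/2\le s(\widehat x)\le2s$. Step~1 thus ends no later than the first round with $z\le1/2$. It follows that $n\asymp L^{1/3}/s^2$ and $|\widetilde x_j|+s(\widetilde x)\asymp m_j+s$, which proves the first and third assertions. After Step~2 we have $N_j\ge L^{3/4}/\{K(m_j+s)^2\}$. One more use of \eqref{eq:max} proves the second.
\end{proof}

\begin{lemma}[Cost on exceptional events]\label{lem:moment}
At every strict $x$ and for every $\delta<1/4$, the auditor satisfies $\{\E_x(D^*C_\tau)^2\}^{1/2}\le KL^2H$. Consequently, a negligible event contributes at most $KH/L$ to $D^*\E_xC_\tau$.
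\end{lemma}
\begin{proof}
On every path, Step~2 multiplies each count by at most $2L$, because $s(\widetilde x)^{-2}\le n$. Together with the floor $L^{-2/3}t$ in Step~4, this gives $\max_jN_j\le KL\min_jN_j$ at every check. Also, $\min_jN_j$ tends to infinity and grows by a factor of at most $KL$ between checks.

Let $z\ge K_1H$ for a large constant $K_1$. At the first check with $\min_jN_j\ge z/\sigma^2$, all counts are at most $KL^2z/\sigma^2$. By \eqref{eq:max}, with probability at least $1-2re^{-z/K}$, the error $\|\widehat x-x\|$ is at most half the separation in Lemma~\ref{lem:scale}(d). On that event $Z\ge z/K$ throughout $\B(P(x)/2)$. Proposition~\ref{prop:region}(i), with $R=KL^2z$, excludes this set. Hence
\[
 \Pp_x(\sigma^2C_\tau>KL^2z)\le2re^{-z/K},\qquad z\ge K_1H.
\]
Integrate this tail and use $D^*\asymp\sigma^2$. The last assertion follows by Cauchy--Schwarz.
\end{proof}

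\section{The sharp joint frontier}\label{sec:frontier}
\subsection{Matching bounds at every margin}
Define
\[
 \Psi(\gamma)=\max\bigl\{L,\ (1-2\rho)^2[L+\ell(\gamma)]\bigr\},\qquad0<\gamma\le1.
\]

\begin{theorem}[Uniform optimal cost]\label{thm:main}
Fix $r\ge1$, positive costs and $0\le\rho<1/2$. There are $g_0,K>0$ such that the following hold for all $0<g\le g_0$ and $0<\delta<1/4$.
\begin{enumerate}
\item[(i)] The auditor of Section~\ref{sec:policy} is honest, and at every strict $x\in[-1,1]^r$,
\[
 D^*(x)\,\E_xC_\tau\le(1+KL^{-1/25})\,\Psi(\gamma(x)).
\]
\item[(ii)] Every honest auditor satisfies $D^*(x)\,\E_xC_\tau\ge(1-KL^{-1/25})L$ at every strict $x$.
\item[(iii)] For every honest auditor and every $\gamma_*\in(0,1]$, there is an $x$ with $\gamma(x)\ge\gamma_*$ and $\|x\|\le G^{1/r}$ such that
\[
 D^*(x)\,\E_xC_\tau\ge(1-KL^{-1/25})\,\Psi(\gamma_*).
\]
\end{enumerate}
\end{theorem}

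\begin{proof}
Note that $\Psi(\gamma)\asymp H$. For bounded $L$, part (i) follows from Lemma~\ref{lem:moment}, and the other parts hold after enlarging $K$. We therefore take $L$ large.

\textbf{Evidence at the intended stage.}
Write $\Psi=\Psi(\gamma)$ and $t=\lceil(1+K_1\eta)\Psi/D^*\rceil$, with a constant $K_1$ to be chosen. Work on the event of Lemma~\ref{lem:pilot}. The cost at stage $t$ is at most
\begin{equation}\label{eq:cost}
 t+K(L^{-2/3}t+L^{3/4}s^{-2})\le\{1+(K_1+1)\eta\}\Psi/D^*.
\end{equation}
The counts satisfy $L^{1/3}/K\le\sigma^2N_j\le R$ with $R=KH$. By \eqref{eq:max}, $\dist(\widehat x,x)\le\eta^2\sigma$ outside a negligible event. So Proposition~\ref{prop:region} applies. Lemma~\ref{lem:stable}, with $u=\eta^2\sigma$, gives for every $y$
\begin{equation}\label{eq:evidence}
 Z(y)\ge tI_w(\widehat x,y)\ge t\{(1-\eta)I_w(x,y^\circ)-K\eta\sigma^2\}.
\end{equation}
We also have $|\gamma(p)-\gamma|\le r\eta^4$, by Lemma~\ref{lem:scale}(b). Finally, $\eta\Psi\ge H^{24/25}/K$ exceeds any fixed multiple of $\log R$.

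\textbf{Designs (a) and (c).}
Some answer $a$ satisfies $d(p,w,a)\ge(1-K\eta)D^*(p)$. For (c) this is the definition. For (a), use Lemma~\ref{lem:zero} at $p$, where $\gamma(p)\ge1/2$ and hence $D^*(p)\asymp s(p)^2$.

In both cases $\gamma\ge\eta^2/2$. Thus $\dist(p,x)\le2\eta^2\sigma$ and $H\le L+K\log L$. Applying Lemma~\ref{lem:stable} in both directions gives
\[
 D^*(p)\ge(1-K\eta)D^*(x),\qquad d(x,w,a)\ge(1-K\eta)D^*(x).
\]
For large $K_1$, inequality \eqref{eq:evidence} yields $Z\ge(1+\eta)\Psi$ on $\B(a)$. Proposition~\ref{prop:region}(i) excludes all of $\B(a)$.

\textbf{Design (b).}
Now $\gamma\le2\eta^2$ and $m_*\asymp s$, so $A\asymp1/s$. The pilot bound gives $|p_j/x_j-1|\le K\eta^4$ and $|(1-p_j^2)^{1/2}-(1-x_j^2)^{1/2}|\le\eta^4$. Hence $\|w^\partial(p)-w^\partial(x)\|\le K\eta^4$, and $w$ meets the hypothesis of Lemma~\ref{lem:boundary}(b).

Let $a_x$ be the answer in that lemma, and take $y\in\B(a_x)$. For $b\le1$, the map $y\mapsto y^\circ$ preserves the inequality $|P(y)-P(x)|\ge b\gamma G$. Taking $b=1-2\rho$ in Lemma~\ref{lem:boundary}, we obtain $Z(y)\ge(1+\eta)\Psi$ from \eqref{eq:evidence}, for large $K_1$. If $|P(y)-P(x)|\le(1-1/R)\gamma G$, then Proposition~\ref{prop:region}(ii) excludes $y$. Otherwise we may take $b=1-1/R$, which gives
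\[
 Z(y)\ge(1+\eta)\Psi/(1-2\rho)^2\ge(1+\eta)H.
\]
Proposition~\ref{prop:region}(i) then excludes $y$.

Under each design, the auditor has therefore stopped by stage $t$ outside a negligible event. Part (i) follows from \eqref{eq:cost} and Lemma~\ref{lem:moment}.

\textbf{The pointwise lower bound.}
Modify an honest auditor so that it first draws, and ignores, $\lceil\sqrt L/\sigma^2\rceil$ observations of each ticket. This preserves honesty and adds at most $K\sqrt L$ to $D^*C_\tau$. Counting these observations, \eqref{eq:max} gives $\dist(\widehat x,x)\le u:=\eta^2\sigma$ at stopping, outside a negligible event.

Let $\mathcal Y$ be the product grid of all $y$ for which each $k(x_j,y_j)/(\eta\sigma^2)$ is an integer in $[0,L]$. It has at most $(2L+1)^r$ points. By \eqref{eq:change} and Lemma~\ref{lem:stable}, outside a further negligible event,
\[
 \Lambda_\tau(y^\circ)\ge L-h^2\quad\text{for all }y\in\mathcal Y\cap\B(\widehat F).
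\]
Suppose $D^*C_\tau\le L$. Apply the definition of $D^*$ to the realized answer and cost fractions. It provides $y'\in\B(\widehat F)$ with $\sum_jN_jk(x_j,y_j')\le(1+\eta)D^*C_\tau$. Each $k(x_j,y_j')$ is at most $2\sqrt L\sigma^2$, so $y'$ lies in a cell of the grid. The multi-affine function $P$ takes its extreme values on that cell at vertices. Hence some vertex $y$ belongs to $\B(\widehat F)$, and it satisfies $k(x_j,y_j)\le k(x_j,y_j')+\eta\sigma^2$. Lemma~\ref{lem:stable} now gives
\[
 L-h^2\le Z_\tau(y^\circ)\le(1+K\eta)D^*C_\tau.
\]
For the original auditor we conclude that
\begin{equation}\label{eq:inprob}
 \Pp_x\{D^*C_\tau<(1-K\eta)L\}\le KL^{-6}.
\end{equation}
This proves (ii).

\textbf{The price of an unknown margin.}
Part (ii) at $x=0$ supplies the first term of $\Psi(\gamma_*)$. It proves (iii) entirely if $\ell_*:=\ell(\gamma_*)\le\eta L$. Assume $\ell_*>\eta L$, and put
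\[
 T=L+\ell_*,\qquad n=\lfloor\log(1/\gamma_*)/\log T\rfloor-1\ge e^{\ell_*}/T.
\]
Let $z$ be the boundary point whose coordinates all equal $G^{1/r}$. For $1\le i\le n$ define
\[
 t_i=T^{-i}/A(z),\qquad d_i=t_i^2/2,\qquad x_j^{(i)}=z_j\{1-t_iA_j(z)\}.
\]
Direct expansion gives, each with relative error $O(1/T)$,
\[
 \gamma(x^{(i)})\approx T^{-i},\qquad D_\partial(x^{(i)})\approx d_i,\qquad k(x_j^{(i)},z_j)\approx c_jd_i.
\]
In particular, $\gamma_*\le\gamma(x^{(i)})\le2\eta^2$.

If $|P(y)|>G$, every answer is bad at $y$, so $\Pp_y(\tau<\infty)\le2\delta$. Probabilities of events involving boundedly many queries are continuous in $y$. Letting $y\to z$ and then removing the bound gives $\Pp_z(\tau<\infty)\le2\delta$. The events
\[
 E_i=\{1\le d_iC_\tau\le T-2T^{2/3}\}
\]
are disjoint, since $d_i/d_{i+1}=T^2$. Some $i$ therefore has $\Pp_z(E_i)\le2\delta/n\le2Te^{-T}$.

Take $x=x^{(i)}$. Under $\Pp_x$, the process $\Lambda(z)$ is the sum of the drift $\sum_jN_jk(x_j,z_j)$ and a martingale with variance at most $Kd_i$ per unit cost. On $E_i$ the drift is at most $T-2T^{2/3}+K$. By Doob's inequality, the martingale exceeds $T^{2/3}$ within cost $T/d_i$ with probability at most $KT^{-1/3}$. Change of measure gives
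\[
 \Pp_x(E_i)\le2Te^{-T}e^{T-T^{2/3}+K}+KT^{-1/3}\le KT^{-1/3}.
\]
Lemma~\ref{lem:boundary}(c) gives $D^*(x)=(1+O(\eta))(1-2\rho)^2d_i$. By \eqref{eq:inprob}, the event $d_iC_\tau<1$ is negligible. Consequently $d_i\E_xC_\tau\ge(1-K\eta)T$, which supplies the second term of $\Psi(\gamma_*)$.
\end{proof}

\subsection{Consequences for joint limits}
\begin{corollary}[Necessary and sufficient regime]\label{cor:frontier}
Let $L\to\infty$, with arbitrary $g_L\in(0,g_0]$ and $\gamma_L\in(0,1]$. An honest family satisfying
\[
 \sup_{x:\,\gamma(x)\ge\gamma_L}\Bigl|\frac{D^*(x)\,\E_xC_\tau}{L}-1\Bigr|\longrightarrow0
\]
exists if and only if
\begin{equation}\label{eq:frontier}
 \limsup_{L\to\infty}\frac{\log\log(e/\gamma_L)}L\le\frac{4\rho(1-\rho)}{(1-2\rho)^2}.
\end{equation}
In that case the auditor of Section~\ref{sec:policy} is such a family. In particular, it is efficient along every cancellation array, however fast $g_L$ vanishes.
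\end{corollary}
\begin{proof}
Condition \eqref{eq:frontier} is equivalent to $\Psi(\gamma_L)/L\to1$. Apply Theorem~\ref{thm:main}. For cancellation arrays take $\gamma_L=1$.
\end{proof}

For $\rho=0$ the frontier is $\log\log(e/\gamma_L)=o(L)$. For $\rho=0.05$, the iterated logarithm may be as large as $19L/81$ with no first-order loss. Table~\ref{tab} compares the regimes. The necessity statement concerns the worst parameter in a margin class, and does not assert the extra cost at each parameter.

\begin{table}[ht]
\centering\small
\caption{Regimes in which $D^*\E C_\tau/L\to1$. The first two rows are from \citet{source}.}\label{tab}
\begin{tabular}{llll}
\toprule
Result & Parameters & Condition & Status\\
\midrule
Their Theorem 9.1 & $P=0$, interior cube & $\log(1/D^*)=o(L)$ & sufficient\\
Their Theorem 10.4 & $P=0$, interior cube & \eqref{eq:old} & sufficient\\
Corollary~\ref{cor:frontier} & $P=0$, closed cube & none & \\
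Corollary~\ref{cor:frontier} & $\gamma\ge\gamma_L$, closed cube & \eqref{eq:frontier} & necessary and sufficient\\
\bottomrule
\end{tabular}
\end{table}

\section{The exact second-order cost at cancellation}\label{sec:second}
In this section $P(x)=0$ and $\|x\|\le q$ for a fixed $q<1$. Constants, including $g_0$, may also depend on $q$. Let $D=D^*(x)=D_0(x)$, and take $v_j,\phi_j,w_j^0$ from \eqref{eq:root}. Put
\[
 n_j=\frac{Lw_j^0}{c_jD},\qquad b_j=\ath v_j,\qquad
 \Phi_J(z)=2\sum_{j\in J}z_j^--\min_{j\in J}|z_j|,
\]
where $z^-=\max\{-z,0\}$. Write $\Phi$ for $\Phi_{\{1,\dots,r\}}$. With independent standard normal variables $Y_j$, define
\[
 \Gamma=\E\,\Phi(\xi),\qquad \xi_j=b_j(n_jm_j+\sqrt{n_j}\,Y_j).
\]
The first term of $\Phi$ is the evidence lost because the hardest alternative follows the empirical signs. The second is the evidence recovered by moving the answer slightly away from zero.

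\begin{theorem}[Two-term expansion, uniformly in precision]\label{thm:second}
For $0<g\le g_0$, large $L$, and every such $x$, each honest auditor satisfies
\[
 D\,\E_xC_\tau\ge L+\Gamma-KL^{1/3}\log^3L,
\]
and the auditor of Section~\ref{sec:policy} satisfies
\[
 D\,\E_xC_\tau\le L+\Gamma+KL^{1/3}\log^3L.
\]
Here $0\le\Gamma\le K\sqrt L$. If $x$ is fixed and has $\nu$ zero coordinates, then as $g\to0$ and $L\to\infty$ at any relative rate,
\[
 \frac{\Gamma}{\sqrt L}\longrightarrow\kappa_\nu=\sqrt{\frac2\nu}\;\E\Bigl[\sum_{j\le\nu}|Y_j|-\min_{j\le\nu}|Y_j|\Bigr].
\]
In particular $\kappa_1=0$, $\kappa_2=2/\sqrt\pi$, and $\kappa_\nu>0$ for all $\nu\ge2$.
\end{theorem}

\begin{proof}
After relabeling tickets and reversing signs, assume $x_j=m_j\ge0$ and $m_1=0$. These operations preserve the class of honest auditors, and they commute with the region, the pilot and design (a). Here $\sigma=s$, $H=L$ and $D\asymp s^2$. Put $\beta_j=b_j-\ath m_j$. From \eqref{eq:k2} and \eqref{eq:root},
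\begin{equation}\label{eq:orders}
 v_j-m_j\asymp\beta_j\asymp s,\quad b_j\asymp v_j\asymp m_j+s,\quad
 w_j^0\asymp\frac s{v_j},\quad n_j\asymp\frac L{sv_j},\quad \lambda:=n_j\phi_j\asymp L,
\end{equation}
and $\lambda$ does not depend on $j$. Let $J=\{j:m_j\le h^2s/\sqrt L\}$, which contains $1$. Then
\begin{equation}\label{eq:J}
 b_j^2n_j\ge L/K\ \text{ for all }j,\qquad b_j\asymp s\ \text{ for }j\in J,\qquad m_j\sqrt{n_j}\ge h^2/K\ \text{ for }j\notin J.
\end{equation}
We show that a single random variable governs both cost bounds.

\textbf{The common fluctuation.}
Let $W_j(n)=S_j(n)-nm_j$ and $\bar n_j=\lceil n_j\rceil$. For a count vector $N$ put
\[
 T_j=b_jS_j(N_j),\qquad X(N)=\sum_j\beta_jW_j(N_j)+\Phi_J(T),\qquad X^*=X(\bar n).
\]
Since $T_j^-\le b_j|W_j|$ and $T_1=b_1W_1$, we have $|X^*|\le Ks\sum_j|W_j(\bar n_j)|$. Thus $\E(X^*)^2\le KL$.

Apply Hoeffding's maximal inequality on $O(\log L)$ dyadic ranges. Outside a negligible event, it gives for every $j$
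\begin{equation}\label{eq:walk}
 |W_j(n)-W_j(n')|\le h\sqrt{|n-n'|+s^{-2}},\qquad n\le L^2/s^2,\quad n'\in\{0,\bar n_j\}.
\end{equation}
On this event $|X^*|\le Kh\sqrt L$. Let $\epsilon(N)=s^2\max_j|N_j-n_j|/L$. The function $\Phi_J$ is Lipschitz, and $b_jm_j\le Kh^2s^2/\sqrt L$ on $J$. Therefore \eqref{eq:walk} implies
\begin{equation}\label{eq:Xmove}
 |X(N)-X^*|\le Kh^2\bigl(1+\sqrt{\epsilon(N)L}\bigr)\qquad\text{whenever }\epsilon(N)\le K.
\end{equation}

\textbf{Its expectation.}
The mean central limit theorem \citep{goldstein} concerns a sum of i.i.d.\ centered copies of a variable $V$. It bounds the Wasserstein-$1$ distance from that sum to the centered normal law of equal variance by $\E|V|^3/\E V^2$. Here this ratio is at most $2$. For $j\in J$, replacing $\bar n_j$ by $n_j$ and the variance factor $1-m_j^2$ by one changes $T_j$ by $O(1)$ in the same distance. Hence $\E X^*=\E\Phi_J(\xi)+O(1)$.

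With $z_j=m_j\sqrt{n_j}$, relation \eqref{eq:orders} gives $\E\xi_j^-\le K(\sqrt L+z_j)e^{-z_j^2/2}$. This is $O(\sqrt L)$ for all $j$, and it is $O(1)$ for $j\notin J$. For $j\notin J$, relation \eqref{eq:J} also makes the event $\xi_j<|\xi_1|$ negligible. It follows that
\begin{equation}\label{eq:EX}
 \E X^*=\Gamma+O(1),\qquad \Gamma\le K\sqrt L.
\end{equation}
Also $\Gamma\ge0$, because $2\E\xi_1^-=\E|\xi_1|$.

For fixed $x$, the set $J$ eventually consists of the zero coordinates. On that set $b_j^2\sim\phi_j\sim2c_jD$ as $g\to0$, while the other weights tend to zero. Thus $w_j^0\to1/\nu$ and $b_j^2n_j\sim2L/\nu$ on $J$, which gives the limit $\kappa_\nu$. The value of $\kappa_2$ follows from $2\max\{|Y_1|,|Y_2|\}=|Y_1+Y_2|+|Y_1-Y_2|$.

\textbf{Accuracy of the learned counts.}
Work on the events of \eqref{eq:walk} and Lemma~\ref{lem:pilot}. Rule (a) is selected, since $|p_1|\le\eta^4s$ and $|P(p)|\le r\eta^4G<g$. By \eqref{eq:k1},
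\[
 k(m,m+u)=u^2\int_0^1\frac{z\,dz}{1-(m+zu)^2}.
\]
The implicit function theorem shows that the inverse-KL magnitude at a small level $D'$ equals $m+\sqrt{D'}\psi_j(m,\sqrt{D'})$. The function $\psi_j$ is smooth and positive near $[0,q]\times\{0\}$.

Consider $D'\in[D/2,2D]$ and $|m-m_j|\le L^{-1/3}(m_j+s)$. On this range, $\log v_j$ and $\log\phi_j$ have derivatives $O(1/(m_j+s))$ in $m$ and $O(1)$ in $\log D'$. Each $v_j$ increases with $D'$, and at $m_1=0$ the derivative of $\log v_1$ in $\log D'$ is at least $1/3$. Replacing $m_j$ by $|p_j|$ changes $\sum_j\log v_j$ by $O(L^{-1/3})$. Hence $D_0(p)/D=1+O(L^{-1/3})$, and the selected weights satisfy $w_j/w_j^0=1+O(L^{-1/3})$.

Examine the stage $t=\lceil(L+X^*+h^3L^{1/3})/D\rceil$. There $tw_j/c_j=n_j\{1+O(L^{-1/3})\}$. This exceeds the refinement count, which is $O(L^{-1/4}n_j)$. The Step~1 count and the sampling floor both have order $L^{1/3}/s^2$. Therefore $0\le N_j-tw_j/c_j\le KL^{1/3}/s^2$ and $N_j\ge L^{1/3}/(Ks^2)$. With $C$ denoting the cost at this stage, we obtain
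\begin{equation}\label{eq:counts}
 0\le D(C-t)\le KL^{1/3},\quad N_j\ge\frac{n_j}2,\quad \epsilon(N)\le KL^{-1/3},\quad \frac{s^2(N_j-n_j)^2}{N_j}\le KL^{1/3}.
\end{equation}
Write $\widehat m_j=|\widehat x_j|$. By \eqref{eq:walk}, $N_j(\widehat m_j-m_j)^2\le N_j(\widehat x_j-m_j)^2\le2h^2$. By \eqref{eq:J}, $T_j\ge h^2\sqrt L/K>|T_1|$ for $j\notin J$. Thus $\Phi(T)=\Phi_J(T)$.

\textbf{A balanced answer.}
Put $\mu=\min_j|T_j|\le Kh\sqrt L$ and $\alpha=\mu/\lambda$. Suppose $P(\widehat x)\ge0$ and take $a=(1-\rho)g\alpha$; in the other case take its negative. Let $y\in\B(a)$ have finite $Z(y)$ and magnitudes $u_j$. We have $k(\widehat x_j,y_j)\ge k(\widehat m_j,u_j)$. The second derivative of $k(\widehat m_j,\cdot)$ is at least $1/4$, so
\[
 N_jk(\widehat m_j,u_j)\ge N_jk(\widehat m_j,v_j)+\Bigl(\frac\lambda{v_j}+\Delta_j\Bigr)(u_j-v_j)+\frac{N_j}8(u_j-v_j)^2,
\]
where $\Delta_j=\{N_j(v_j-\widehat m_j)-n_j(v_j-m_j)\}/(1-v_j^2)$. By \eqref{eq:counts}, $\Delta_j^2/N_j\le KL^{1/3}$. Half of the quadratic term thus absorbs the $\Delta_j$ term at a loss of $KL^{1/3}$. Moreover, by \eqref{eq:bad},
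\[
 \lambda\sum_j(u_j/v_j-1)\ge\lambda\log(|P(y)|/g)\ge\lambda\log(1\pm\alpha)\ge\pm\mu-Kh^2,
\]
where the sign is that of $P(y)$.

If $P(y)<0$ and $\mu>0$, some $y_i$ has the opposite sign to $\widehat x_i$. By \eqref{eq:k1} and the convexity of $\ath$ on $[0,1)$, this adds to $Z(y)$ the amount
\[
 2|S_i(N_i)|\ath u_i\ge2\mu\,\frac{\ath u_i}{b_i}\ge2\mu-K\mu\,\frac{|u_i-v_i|}{v_i}.
\]
The other half of the quadratic term absorbs the last expression at a loss of $K\mu^2/(N_iv_i^2)\le Kh^2$. For either sign of $P(y)$, we conclude that
\[
 Z(y)\ge\sum_jN_jk(\widehat m_j,v_j)+\mu-KL^{1/3}.
\]
By \eqref{eq:k1} and convexity in the first argument,
\[
 N_jk(\widehat m_j,v_j)=N_jk(\widehat x_j,v_j)-2T_j^-\ge N_jc_jD-\beta_jW_j(N_j)-2T_j^-.
\]
Combining these bounds with \eqref{eq:Xmove} and \eqref{eq:counts} gives
\[
 Z(y)\ge DC-X(N)-KL^{1/3}\ge L+(h^3-Kh^2)L^{1/3}.
\]
Proposition~\ref{prop:region}(i), with $R=KL$, excludes $\B(a)$. Hence $DC_\tau\le L+X^*+Kh^3L^{1/3}$ outside a negligible event. The upper bound follows from \eqref{eq:EX}, the estimate $\E(X^*)^2\le KL$, and Lemma~\ref{lem:moment}.

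\textbf{Alternatives for an arbitrary auditor.}
Now take any honest auditor, and let $N$ be its counts at stopping. We prove that outside a negligible event
\begin{equation}\label{eq:pathlower}
 DC_\tau\ge L+X^*-Kh^3L^{1/3}.
\end{equation}
Work on the event \eqref{eq:walk}. We may assume $DC_\tau\le L+X^*\le L+Kh\sqrt L$. Put $f_j=Dc_jN_j/L$. Then $\sum_jf_j=DC_\tau/L\le2$ and $\epsilon(N)\asymp\|f-w^0\|$.

For $z\in[-1,1]^r$ and $U\subseteq J$, let $y(z,U)$ have magnitudes $u_j=v_j\exp(Lw_j^0z_j/\lambda)$, with negative signs exactly on $U$. By \eqref{eq:orders} and Taylor's formula,
\[
 |u_j-v_j|\le Ks|z_j|,\qquad k(m_j,u_j)\le c_jD(1+z_j+Kz_j^2),\qquad
 \prod_ju_j=g\,e^{L\langle w^0,z\rangle/\lambda}.
\]
With all sums evaluated at the counts $N$, the log likelihood ratio is
\[
 \Lambda_\tau(y(z,U))=\sum_j\{N_jk(m_j,u_j)-W_j(\ath u_j-\ath m_j)\}+2\sum_{j\in U}S_j\ath u_j.
\]
The quantities $s|W_j|$, and $s|S_j|$ for $j\in J$, are at most $Kh^2\sqrt L$. Replacing $\ath u_j$ by $b_j$ therefore costs at most $Kh^2\sqrt L\|z\|\le KL\|z\|^2+Kh^4$.

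Apply \eqref{eq:change} to all $y(z,U)$ with $z\in L^{-1}\mathbb Z^r\cap[-1,1]^r$. The union of the exceptional events is negligible. Call $(z,U)$ \emph{admissible} if $\|z\|\le1/2$ and $y(z',U)\in\B(\widehat F)$ whenever $z'$ strictly exceeds $z$ in every coordinate. Rounding $z$ strictly upward to the grid shows that every admissible pair satisfies
\begin{equation}\label{eq:key}
 L\le DC_\tau+L\langle f,z\rangle+KL\|z\|^2-\sum_j\beta_jW_j+2\sum_{j\in U}T_j+Kh^4.
\end{equation}

\textbf{The reverse inequality.}
Let $U_+$ and $U_-$ minimize $2\sum_{j\in U}T_j$ over the even and the odd subsets of $J$, respectively. One of the two minima is $-2\sum_JT_j^-$, and the other exceeds it by $2\min_J|T_j|$. Both are $O(h\sqrt L)$, and their average is $-\Phi_J(T)$.

Write $\widehat F=(1-\rho)g\alpha$. We treat $\alpha\ge0$; for a negative answer, use $|\alpha|$ and interchange $U_+$ and $U_-$. Put $\alpha'=\min\{\alpha,h^2/\sqrt L\}$. By \eqref{eq:bad}, the vector $z=(\lambda/L)\log(1-\alpha')\mathbf 1$ is admissible with $U_-$. Thus \eqref{eq:key} gives
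\[
 L\le DC_\tau(1-\alpha'/K)+Kh\sqrt L.
\]
Together with the assumed upper bound on $DC_\tau$, this yields $|DC_\tau-L|\le Kh\sqrt L$ and $\alpha'\le Kh/\sqrt L$. In particular, $\alpha=\alpha'$.

It remains to control the auditor's freedom of allocation. Put $\zeta=f-w^0$, so that $|\sum_j\zeta_j|\le Kh/\sqrt L$. For a small constant $\chi>0$ define
\[
 z^0=-\chi\,(\zeta-\langle w^0,\zeta\rangle\mathbf 1),\qquad z^\pm=z^0+(\lambda/L)\log(1\pm\alpha)\mathbf 1.
\]
Since $\langle w^0,z^0\rangle=0$, the points $y(z^\pm,U_\pm)$ have products $\pm g(1\pm\alpha)$. Both pairs are admissible by \eqref{eq:bad}. Furthermore,
\[
 \langle f,z^0\rangle=\langle\zeta,z^0\rangle\le-\frac\chi2\|\zeta\|^2+\frac{Kh^2}L,\qquad
 \|z^\pm\|^2\le8\chi^2\|\zeta\|^2+\frac{Kh^2}L.
\]
Average \eqref{eq:key} over the two pairs and use $\log(1+\alpha)+\log(1-\alpha)\le0$. For small enough $\chi$, and with $\epsilon=\epsilon(N)$, we obtain
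\[
 DC_\tau\ge L+X(N)+\frac{L\epsilon^2}K-Kh^4\ge L+X^*+\frac{L\epsilon^2}K-Kh^2\sqrt{\epsilon L}-Kh^4,
\]
where the second step is \eqref{eq:Xmove}. The sum of the two terms involving $\epsilon$ is at least $-Kh^{8/3}L^{1/3}$. This proves \eqref{eq:pathlower}. Take expectations, using \eqref{eq:EX} and $\E(X^*)^2\le KL$.
\end{proof}

\section{Discussion and conclusions}
High precision is not by itself an obstacle to attaining the information benchmark. The product assigns a local scale to every parameter, and both the confidence region and the pilot can use it without paying for the number of possible scales. The only first-order obstruction is an extremely small feasibility margin, and Theorem~\ref{thm:main} gives its exact worst-case price. At cancellation, Theorem~\ref{thm:second} shows that two or more zero factors force an extra cost of order $\sqrt L/D^*$. With a single zero factor and the others fixed, recentering the answer removes that term.

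As in the joint theorem of \citet{source}, these results assume exact arithmetic, fixed dimension and costs, a known $\rho$, and independent responses. They concern a new auditor, and do not show that the earlier policy is efficient beyond \eqref{eq:old}. We have not implemented the auditor and make no claim about its running time or its performance at moderate confidence. The remainder exponents are not optimized. The second-order term away from cancellation, or as a mean approaches an endpoint, is not determined here.

\appendix
\section{Uniform divergence estimates}\label{app}
Both lemmas hold on the closed cube, and both assume that $L$ is large. The first transfers information between nearby base points. Since $k$ is singular at the endpoints, it also moves the alternative slightly inward.

\begin{lemma}[Stability on the closed cube]\label{lem:stable}
For $0<u\le\eta^2$ there is a map $y\mapsto y^\circ$ from $[-1,1]^r$ to $(-1,1)^r$ with the following properties. Either $P(y^\circ)=P(y)$ or $|P(y^\circ)|>G$, so each $\B(a)$ is mapped into itself. Whenever $\dist(p,p')\le u$,
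\[
 (1-\eta)\,k(p_j',y_j^\circ)\le k(p_j,y_j)+Ku^2/\eta^3\qquad\text{for all }j.
\]
Consequently $(1-\eta)d(p',w,a)\le d(p,w,a)+Ku^2/\eta^3$ for all $w$ and $a$.
\end{lemma}
\begin{proof}
Put $\zeta=4u^2/\eta^2\le4\eta^2$, and multiply every coordinate of $y$ by $1-\zeta$. If $|P(y)|>2G$, the product still exceeds $G$ in magnitude. Otherwise, restore the product by multiplying a coordinate of smallest magnitude by $(1-\zeta)^{-r}$. That coordinate stays in $[-1/2,1/2]$ for small $g_0$.

The resulting point satisfies $|y_j^\circ|\le1-\zeta$ and $k(p_j,y_j^\circ)\le k(p_j,y_j)+K\zeta$. For the first operation, this follows from convexity and $k(p_j,0)\le\log2$. For the second, it follows because $k(p_j,\cdot)$ is uniformly Lipschitz on $[-1/2,1/2]$.

It remains to prove, for scalars with $|z|\le1-\zeta$ and $\dist(p,p')\le u$, that
\[
 (1-\eta)k(p',z)\le k(p,z)+Ku^2/\eta^3.
\]
First suppose $1-|p'|\ge\zeta$. By \eqref{eq:k2}, $|p-p'|\le2u\sqrt{1-|p'|}\le\eta(1-|p'|)$. Thus $p=(1-\eta)p'+\eta p''$ for some $p''\in[-1,1]$. The quantity
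\[
 (1-\eta)k(p',z)+\eta k(p'',z)-k(p,z)
\]
does not depend on $z$. Evaluating it at $z=p'$ and using \eqref{eq:k2} bounds it by $\eta k(p'',p')\le4u^2/\eta$. This proves the claim in the first case.

Otherwise, assume by symmetry that $p'>1-\zeta\ge z$. Then $k(p',z)\le l:=k(1,z)$. By \eqref{eq:k2}, $\epsilon:=(1-p)/2\le\zeta\le\eta/2$. The claim is immediate if $\epsilon=0$. If $\epsilon>0$, the bound $(1-z)/2\le l$ gives
\[
 k(p,z)\ge(1-\epsilon)l-\epsilon-\epsilon\log(l/\epsilon)\ge(1-\eta)l-\epsilon\log(2/\eta).
\]
The last step uses $\log t\le t-1$ at $t=\eta l/(2\epsilon)$. Finally, $\epsilon\log(2/\eta)\le Ku^2/\eta^3$.
\end{proof}

\begin{lemma}[Information near the feasibility boundary]\label{lem:boundary}
Let $0<\gamma(x)\le2\eta^2$, and use the notation \eqref{eq:neyman}.
\begin{enumerate}
\item[(a)] There is an answer $a_x$ such that $|P(y)-P(x)|>(1-2\rho)\gamma G$ for all $y\in\B(a_x)$.
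\item[(b)] Suppose $w_j\ge\max\{(1-\eta)w_j^\partial,\eta/r\}$ for all $j$, and $0\le b\le1$. Then $|P(y)-P(x)|\ge b\gamma G$ implies $I_w(x,y)\ge(b^2-K\eta)D_\partial$.
\item[(c)] $D^*(x)=\{1+O(\eta)\}(1-2\rho)^2D_\partial$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry assume $P=P(x)>0$. Lemma~\ref{lem:scale}(c) gives $m_*\asymp s$, so $A\asymp1/s$ and $D_\partial\asymp\sigma^2$. With $\Delta=(1-2\rho)\gamma G<P$,
\begin{equation}\label{eq:width}
 F_+(P+\Delta)-F_-(P-\Delta)=(1-2\rho)P+\Delta+2\rho=2\varepsilon.
\end{equation}
Take $a_x$ to be the midpoint of these two endpoint values. Monotonicity of $F_\pm$ gives (a).

For (b), assume $I=I_w(x,y)\le D_\partial$. Then $k_j:=k(x_j,y_j)\le K\sigma^2/\eta$. The integral in \eqref{eq:k1} gives
\[
 k_j\ge\frac{(y_j-x_j)^2}{2(1-x_j^2+2|y_j-x_j|)},\qquad\text{so}\qquad
 |y_j-x_j|\le\sqrt{2(1-x_j^2)k_j}+4k_j.
\]
By Cauchy--Schwarz,
\[
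 \Sigma:=\sum_j\frac{|y_j-x_j|}{m_j}\le\Bigl(2I\sum_j\frac{A_j^2}{w_j}\Bigr)^{1/2}+\frac{K\sigma^2}{\eta s}
 \le\gamma\bigl(\sqrt{I/D_\partial}+K\eta\bigr).
\]
On the other hand, $b\gamma\le|P(y)/P-1|\le e^\Sigma-1\le\Sigma+K\gamma^2$. This proves (b).

Parts (a) and (b), with $w=(1-\eta)w^\partial+\eta\mathbf 1/r$, give the lower bound in (c). For the upper bound put $t=(1+K_1\eta)(1-2\rho)\gamma/A$. Set $y_j^\pm=x_j(1\pm tA_j)$ if $1-x_j^2\ge\gamma$, and $y_j^\pm=x_j$ otherwise. Each displacement is at most $K\eta(1-x_j^2)$, so \eqref{eq:k1} gives
\[
 k(x_j,y_j^\pm)\le(1+K\eta)c_jt^2/2.
\]
The unmoved coordinates have $A_j\le K\eta A$. Hence $P(y^\pm)/P=1\pm tA\{1+O(\eta)\}$. For a large constant $K_1$, we get $P(y^+)>P+\Delta$ and $P(y^-)<P-\Delta$. By \eqref{eq:width}, every answer is bad for one of $y^+$ and $y^-$. Thus $D^*\le(1+K\eta)t^2/2$, which proves (c).
\end{proof}

\end{document}
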